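\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\var}{\mathbb{V}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cW}{\mathcal{W}}

\title{Efficiency limits of mean-field and correlation-based inference for Hawkes processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mean-field method of Bacry, Ga\"iffas, Mastromatteo and Muzy fits a $d$-dimensional Hawkes process from its empirical correlations of order at most three. It is designed for a small fluctuation ratio $r$ of the intensity. We ask how much can be gained by removing its bias and raising the order. For stationary linear processes with one known bounded kernel, we bound the long-record efficiency, relative to maximum likelihood, of every regular estimator that is asymptotically a polynomial of degree $m$ in the events. In dense networks approaching criticality, with a kernel of finite mean, the limiting efficiency is at most $1-L$ for each coupling and at most $(1-mL)_+$ for each exogenous intensity, where $L=\prod_{j<m}jr^2/(1+jr^2)$. For every $m\ge2$, the second bound is zero exactly when $r\ge1$. Both bounds are attained in the homogeneous model with exponential kernel, and for $m=3$ the mean-field statistics suffice to attain them. For power-law kernels of tail index $\eta\in(1/2,1)$, a small $r$ is not enough: we construct homogeneous networks with $r\to0$ in which the efficiency for the exogenous intensity is at most $d^{-\eta/(2\eta-1)+o(1)}$ at every fixed order.
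\end{abstract}

\section{Introduction}

Hawkes processes \cite{hawkes} describe streams of events that trigger one another, such as earthquakes, spikes, trades or messages. The systems of interest are often large and strongly endogenous. In finance, for instance, fitted kernels have been reported to decay as power laws and to lie close to the stability boundary \cite{hardiman}.

Maximum likelihood estimation (MLE) is asymptotically efficient for these models \cite{ogata}, but it returns to the events at each iteration. Many faster methods first reduce the record to empirical correlations. Least squares \cite{rbs}, Wiener--Hopf equations \cite{wh} and spectral methods \cite{cheysson} use pairs of events, and cumulant matching \cite{achab} uses triples. The mean-field (MF) method of Bacry, Ga\"iffas, Mastromatteo and Muzy \cite{bgmm} connects this family to the likelihood. Expanding $\log\lambda_t$ to second order around the mean intensity gives a quadratic objective whose coefficients are correlations of order at most three. The authors relate the error to the \emph{fluctuation ratio} $r$, the standard deviation of the intensity divided by its mean.

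Their estimator is biased and their expansion stops early. One may hope that a bias correction and a few more terms would give an accurate method well beyond $r\ll1$. We determine how far this programme can go. Our bounds apply to all regular estimators that are asymptotically polynomial in the events, however their lags and weights are chosen. For dense near-critical networks whose kernel has a finite mean, we obtain the smallest variance at each order, to leading order in the distance to criticality. For the exogenous intensity there is a threshold. In the homogeneous exponential model, every order $m\ge2$ keeps a positive fraction of the information if $r<1$, and no fixed order does if $r\ge1$. In the homogeneous model with tail index in $(1/2,1)$, this fraction tends to zero at every fixed $r>0$, and even along sequences with $r\to0$.

Measuring information loss by projecting the score is a classical idea \cite{godambe}, and Jarrett \cite{jarrett} applied it to polynomials of independent observations. For Hawkes processes the closest work is that of Davis and Kresin \cite{davis}. Under compact memory, they identify the loss of a given finite family of martingale estimating equations with the part of the score outside its span, and they evaluate it numerically in examples. Here we optimize over the infinite-dimensional family of all correlations of a given order, and we compute the optimum. The square-root limits of nearly unstable Hawkes processes are due to Jaisson and Rosenbaum \cite{jr1,jr2}. Least squares for the square-root diffusion is studied in \cite{overbeck}, and our use of its eigenfunctions is inspired by \cite{kessler}. Herrera-Mar\'in \cite{herrera} showed in dimension one that the suitably normalized Fisher information on the exogenous rate diverges for heavy tails, and for light tails when the limiting Gamma law has shape at most one. That paper does not treat correlation methods. It raises the question of the rate of divergence for heavy tails, and Eq.~\eqref{eq:floor} below shows that for stationary records the rate is the largest possible.

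Sec.~\ref{sec:model} sets up the model and the notations. Sec.~\ref{sec:main} defines the class of estimators and states the bounds. Sec.~\ref{sec:impl} gives estimators that reach the near-critical bounds, together with numerical values, and Sec.~\ref{sec:concl} discusses what remains open. The proofs are in the appendices.

\section{The Hawkes process}\label{sec:model}

\subsection{Definition}

Let $g$ be a known bounded probability density on $(0,\infty)$, extended by zero. We consider a stationary point process $N=(N^1,\dots,N^d)$ on $\mathbb R$ with intensities
\begin{equation}
\lambda^i_t=\mu^i+\sum_{j=1}^d\alpha^{ij}X^j_t,\qquad X^j_t=\int_{(-\infty,t)}g(t-s)\,\dd N^j_s .
\end{equation}
This is the model of \cite{bgmm} with one basis kernel. Throughout, all $\mu^i$ and $\alpha^{ij}$ are positive, and the spectral radius $\alpha$ of $A=[\alpha^{ij}]$ satisfies
\[
\textbf{(SC):}\qquad \eps:=1-\alpha>0 .
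\]
The model is \emph{homogeneous} if $\mu^i=\mu$ and $\alpha^{ij}=\alpha/d$ for all $i,j$.

We use two standard descriptions of $N$. First, it is the superposition of a Poisson process of finite branching clusters \cite{ho}. Cluster sizes have all moments, and hence so does $\int f\,\dd N^j$ when $f$ is bounded and integrable. Second, with $\Lambda^i=\E\lambda^i_t$, $\dd M^j_t=\dd N^j_t-\lambda^j_t\dd t$ and $\Psi=\sum_{n\ge1}A^ng^{*n}$, one has \cite{bdm}
\begin{equation}\label{eq:mart}
\lambda^i_t=\Lambda^i+\sum_j\int_{-\infty}^t\Psi^{ij}(t-s)\,\dd M^j_s,\qquad
X^i_t=\Lambda^i+\sum_j\int_{-\infty}^t(\delta^{ij}g+g*\Psi^{ij})(t-s)\,\dd M^j_s .
\end{equation}

\subsection{Notations}

\begin{itemize}
\item We set $X_t=(1,X^1_t,\dots,X^d_t)^\top$ and $\theta^i=(\mu^i,\alpha^{i1},\dots,\alpha^{id})^\top$, so that $\lambda^i_t=\theta^{i\top}X_t$.
\item The normalized intensity is $Y^i_t=\lambda^i_t/\Lambda^i$, and the fluctuation ratio is $r_i=\var(Y^i_t)^{1/2}$. When a node $i$ has been fixed we write $Y=Y^i_0$.
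\item We put $\psi=\sum_{n\ge1}\alpha^ng^{*n}$. A hat on a function denotes its Fourier transform.
\item $\|\cdot\|_q$ is the $L^q$ norm of a function or of a random variable, and $|\cdot|$ is the Euclidean norm. Integrals up to time $t$ exclude $t$.
\end{itemize}

\subsection{The likelihood function}\label{sec:lik}

The process is observed on $[0,T]$. The history before time $0$ is available and the likelihood is conditioned on it. Fix a node $i$ and a direction $v\in\mathbb R^{d+1}$, and put $U_t=v^\top X_t$. Let $\prob_{T,v}$ be the law obtained by replacing $\theta^i$ with $\theta^i+v/\sqrt T$ on $[0,T]$. The ratio $U_t/\lambda^i_t$ is bounded. A Taylor expansion, the ergodic theorem and the martingale central limit theorem therefore give
\begin{equation}\label{eq:lan}
\log\frac{\dd\prob_{T,v}}{\dd\prob}=\Delta_T-\frac{\cI_\infty(U_0)}{2\Lambda^i}+o_P(1),\qquad
\Delta_T=\frac1{\sqrt T}\int_0^T\frac{U_t}{\lambda^i_t}\,\dd M^i_t ,
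\end{equation}
where $\cI_\infty(U)=\E[U^2/Y]$ and $\Delta_T$ is asymptotically normal with variance $\cI_\infty(U_0)/\Lambda^i$. For a parameter $\vartheta=c^\top\theta^i$, our benchmark is the inverse Fisher information, which is the asymptotic variance of the MLE:
\begin{equation}\label{eq:Vinf}
V_\infty(\vartheta)=\Lambda^i\sup_{v\ne0}\frac{(c^\top v)^2}{\cI_\infty(v^\top X_0)} .
\end{equation}

\section{Inference from correlations of finite order}\label{sec:main}

\subsection{Estimators of order $m$}

An event is a pair (time, node). A \emph{polynomial of degree at most $k$} is a random variable
\[
P=f_0+\sum_{n=1}^k\ \sum_{e_1,\dots,e_n}f_n(e_1,\dots,e_n),
\]
where the inner sum runs over distinct events of $N$ and the coefficients $f_n$ are deterministic, measurable, bounded and of bounded support. Let $\cP_k(t)$ be the closure in $L^4$ of the polynomials of degree at most $k$ that involve only events before $t$. We set $\cP_k=\cP_k(0)$ and $\cP_{-1}=\{0\}$. The space $\cP_k$ contains every product of $k$ coordinates of $X_0$.

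An estimator $\hat\vartheta_T$ of $\vartheta=c^\top\theta^i$ is \emph{regular} if $\sqrt T(\hat\vartheta_T-\vartheta)-c^\top v$ has, under $\prob_{T,v}$, a limit law that does not depend on $v$. This is the usual condition that excludes superefficiency \cite{vdv}. We say that the estimator has \emph{order $m$} if
\begin{equation}\label{eq:order}
\sqrt T(\hat\vartheta_T-\vartheta)=P_T+o_P(1),
\end{equation}
where the $P_T$ are polynomials of degree at most $m$ with uniformly integrable squares. Their coefficients may depend on $T$ and on the true parameters.

Eq.~\eqref{eq:order} is the form that the delta method gives for a smooth, consistent function of empirical correlations of order at most $m$. Least squares has order two. The auxiliary functions $h$, $k^i$ and $\mathsf J^i$ of \cite{bgmm} are normalized sums over at most one, two and three events. Expanding $\log\lambda^i_t$ to order $m-1$ produces sums over at most $m$ events.

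Let $V_m(\vartheta)$ be the infimum of the variance of the limit law over all regular estimators of order $m$. The quantity that we study is the \emph{efficiency}
\[
e_m(\vartheta)=V_\infty(\vartheta)/V_m(\vartheta).
\]
On long records, a method of order $m$ needs at least $1/e_m$ times as much data as the MLE for the same precision. The limit $T\to\infty$ is always taken before any limit on the model.

\begin{proposition}\label{prop:info}
For $m\ge2$,
\begin{equation}\label{eq:Vm}
V_m(\vartheta)=\Lambda^i\sup_{v\ne0}\frac{(c^\top v)^2}{\cI_m(v^\top X_0)},\qquad
\cI_m(U)=\sup_{0\ne H\in\cP_{m-1}}\frac{\E[UH]^2}{\E[YH^2]} .
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:poly}. The number $\cI_m(U)$ is the squared norm of the projection of $U/Y$ on the closure of $\cP_{m-1}$ in $L^2(Y\dd\prob)$. Hence $\cI_m\le\cI_{m+1}\le\cI_\infty$ and $e_m\le1$.

\subsection{A bound for arbitrary networks}

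In \cite{bgmm} the fluctuation ratio controls the error of an approximation. It also limits the information that correlations can carry, whatever the network and the kernel.

\begin{theorem}\label{thm:univ}
For every model of Sec.~\ref{sec:model}, every node $i$ and every $m\ge2$,
\[
V_m(\mu^i)\ \ge\ \frac{(\Lambda^i-\mu^i)^2}{\Lambda^i\sum_{n=1}^{m-1}n!\,r_i^{2n}} .
\]
\end{theorem}

This is proved in Appendix~\ref{app:cluster}. The likelihood obeys no such bound. Its information on $\mu^i$ involves $\E[1/Y]$, which rare quiet periods can make large while $r_i$ stays small.

\subsection{Efficiency near criticality}

Fix $K\ge1$ and a kernel $g$ with finite mean $\tau=\int tg(t)\,\dd t$. We consider a sequence of models, of fixed or varying dimension $d\ge2$, that satisfies the following \textbf{Near-Critical Hypothesis}:
\[
\textbf{(NCH):}\quad
\frac1{Kd}\le\alpha^{jl}\le\frac Kd,\quad \mu^j\le K\mu^l,\quad \Lambda^j\ge\frac1K\quad\text{for all }j,l;\qquad
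\alpha\to1,\quad r_i\to r\in(0,\infty).
\]
One example is any fixed positive matrix scaled up to criticality, with fixed exogenous intensities. Another is the homogeneous model with $\Lambda^i$ fixed and $d(1-\alpha)$ tending to a positive constant. The latter follows a level line of the fluctuation ratio, of the kind drawn in Fig.~2 of \cite{bgmm}. Define $L_0=1$ and
\begin{equation}
L_n=\prod_{j=1}^n\frac{jr^2}{1+jr^2}.
\end{equation}

\begin{theorem}\label{thm:main}
Assume \textup{(NCH)} and fix $m\ge2$.
\begin{itemize}
\item[(i)] For every coupling $\alpha^{ij}$ and for the exogenous intensity $\mu^i$,
\begin{align}
\limsup e_m(\alpha^{ij})&\le 1-L_{m-1},\label{eq:ea}\\
\limsup e_m(\mu^i)&\le(1-mL_{m-1})_+ .\label{eq:emu}
\end{align}
The right-hand side of \eqref{eq:emu} is zero if and only if $r\ge1$.
\item[(ii)] In the homogeneous model, $e_m(\alpha^{ij})$ converges to the bound \eqref{eq:ea}. If moreover $g(t)=\beta e^{-\beta t}$, then $e_m(\mu^i)$ converges to the bound \eqref{eq:emu}.
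\end{itemize}
\end{theorem}

Parts (i) and (ii) are proved in Appendices~\ref{app:crit} and~\ref{app:hom}. Under (NCH), $Y$ converges to a Gamma variable of mean $1$ and variance $r^2$. If the test functions $H$ in \eqref{eq:Vm} were polynomials in $Y$ alone, \eqref{eq:emu} would reduce to a computation with Laguerre polynomials. The difficulty is that $H$ ranges over polynomials in the whole past of all the nodes. Their coefficients can change with the model and resolve individual events, so a scaling limit does not control them. We show that the Laguerre polynomial of degree $n$ in $Y$ is asymptotically orthogonal to all of $\cP_{n-1}$, uniformly (Lemma~\ref{lem:orth}).

\subsection{Power-law kernels}

When the kernel has no mean, the loss for $\mu^i$ can be total at any value of $r$.

\begin{theorem}\label{thm:heavy}
Suppose that $t^{1+\eta}g(t)$ is bounded away from $0$ and $\infty$ for large $t$, with $1/2<\eta<1$. There is a constant $C$, depending only on $g$, such that every homogeneous model with $d\ge1$, $\alpha\ge1/2$ and fluctuation ratio $r$ satisfies
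\begin{align}
\E[\mu/\lambda^i_0]&\ge e^{-C(1+r^{-2})},\label{eq:floor}\\
e_m(\mu^i)&\le(1-\alpha)\,e^{C(1+r^{-2})}\sum_{n=0}^{m-1}n!\,r^{2n}\qquad(m\ge2).\label{eq:heavy}
\end{align}
In particular, for all large $d$ there is a homogeneous model with $\Lambda^i=1$ and $r=(\log d)^{-1/4}$ in which
\begin{equation}\label{eq:example}
e_m(\mu^i)\le d^{-\eta/(2\eta-1)+o(1)}\qquad\text{uniformly in }2\le m\le\sqrt{\log d}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:heavy}. The networks in \eqref{eq:example} are large and homogeneous, and they satisfy the mean-field hypothesis $r\to0$. Even so, on long records every regular method of fixed order needs more than $d$ times as much data as the MLE to estimate $\mu^i$.

\section{Implementation and numerical values}\label{sec:impl}

\subsection{An estimator that reaches the bounds}

Let $Q(X_t)$ be the vector of the monomials of degree at most $m-1$ in $X^1_t,\dots,X^d_t$, and put
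\[
B=\E[X_0Q(X_0)^\top]\ \E[YQ(X_0)Q(X_0)^\top]^{-1}.
\]
The inverse exists. Indeed, given the earlier past, the law of the events in a bounded window is equivalent to that of independent Poisson processes, so no nonzero polynomial vanishes almost surely at $(X^1_0,\dots,X^d_0)$. Given a consistent estimate $\hat B$ of $B$, define $\hat\theta^i$ by the linear system
\begin{equation}\label{eq:est}
\hat B\int_0^TQ(X_t)\big(\dd N^i_t-X_t^\top\hat\theta^i\,\dd t\big)=0 .
\end{equation}

\begin{proposition}\label{prop:attain}
The estimator \eqref{eq:est} is regular and has order $m$. Under \textup{(NCH)}, its asymptotic variances for $\mu^i$ and $\alpha^{ij}$ are $(1+o(1))V_m(\mu^i)$ and $(1+o(1))V_m(\alpha^{ij})$.
\end{proposition}

This is proved at the end of Appendix~\ref{app:crit}.

\subsection{Contrast function and mean-field statistics}

For $m=2$ the matrix $\hat B$ cancels, and \eqref{eq:est} is the least-squares (contrast function) estimator. Under (NCH), no other regular use of pair correlations improves on it to leading order. The moments of $X_0$ are continuous in the parameters \cite{jovanovic}, so for $m>2$ one can take for $\hat B$ the value of $B$ at the least-squares estimate.

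For $m=3$ and an exponential kernel, \eqref{eq:est} needs only the statistics that the MF algorithm already computes. Up to normalization, these are the integrals $\int_0^TQ(X_t)\,\dd N^j_t$. If $p$ is a monomial of degree $n\in\{1,2,3\}$ and $\mathbf e_j$ is the $j$th coordinate vector, then
\[
n\beta\int_0^Tp(X_t)\,\dd t=\sum_j\int_0^T\big[p(X_t+\beta\mathbf e_j)-p(X_t)\big]\dd N^j_t+p(X_0)-p(X_T).
\]
The brackets have degree at most two. Dropping the boundary terms changes $\hat\theta^i$ by $O_P(1/T)$. Thus the asymptotic bias of MF can be removed without a further pass over the data, and under (NCH) the result is optimal to leading order among regular estimators of order three.

\subsection{Numerical values}

The table evaluates \eqref{eq:ea} and \eqref{eq:emu}. The columns $m=3$ correspond to the mean-field statistics.
\begin{center}
\begin{tabular}{c|ccc|ccc}
&\multicolumn{3}{c|}{couplings}&\multicolumn{3}{c}{exogenous intensity}\\
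$r^2$&$m=2$&$m=3$&$m=5$&$m=2$&$m=3$&$m=5$\\\hline
$1/4$&0.80&0.93&0.99&0.60&0.80&0.93\\
$1/2$&0.67&0.83&0.93&0.33&0.50&0.67\\
$1$&0.50&0.67&0.80&0&0&0\\
$2$&0.33&0.47&0.59&0&0&0
\end{tabular}
\end{center}
Since $L_n$ is of order $n^{-1/r^2}$, the loss on the couplings decreases only as a power of $m$.

\section{Conclusion and prospects}\label{sec:concl}

In dense near-critical networks with a kernel of finite mean, the fluctuation ratio sets an explicit ceiling on correlation-based inference. For the exogenous intensity in the homogeneous exponential model, the condition $r\ll1$ can be relaxed to $r<1$ at the cost of a constant factor, and no fixed order relaxes it further. For the power-law kernels of Theorem~\ref{thm:heavy}, even $r\to0$ is not sufficient. To escape these bounds one needs an order that grows with the model or non-polynomial weights, such as the weight $1/\lambda_t$ of a Newton step on the likelihood. This supports the suggestion in \cite{bgmm} to use MF as a starting point for the MLE.

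Our results concern regular estimators on long records, so they do not contradict the finite-horizon comparisons of \cite{bgmm}. We have not determined how large $T$ must be for the gap to appear. We have also not proved equality in \eqref{eq:ea} and \eqref{eq:emu} beyond the cases of Theorem~\ref{thm:main}(ii). The missing ingredient there is an upper bound on the Fisher information, since \eqref{eq:Vlim} gives $V_m$ for all sequences satisfying (NCH).

\appendix

\section{Polynomial statistics}\label{app:poly}

\begin{lemma}\label{lem:rep}
A polynomial $P$ of degree at most $k$ can be written as
$P=\E P+\sum_j\int H^j_s\,\dd M^j_s$, where $H^j$ is predictable and $H^j_s\in\cP_{k-1}(s)$ for almost every $s$. In particular $\var P=\sum_j\Lambda^j\int\E[Y^j_s(H^j_s)^2]\,\dd s$.
\end{lemma}

\begin{proof}
Realize $N$ as the adapted solution of $\dd N^j_t=\pi(\dd t\times\{j\}\times[0,\lambda^j_t])$, where $\pi$ is a unit Poisson measure \cite{bm}. By the Clark--Ocone formula \cite{lp11}, a square-integrable functional of $\pi$ is its mean plus an integral against the compensated measure. The integrand at $(s,j,z)$ is the conditional expectation, given the strict past $\mathcal F_{s-}$, of the change caused by adding an atom at that point.

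If $z>\lambda^j_s$, the atom changes nothing. If $z\le\lambda^j_s$, it creates an event, and the conditional law of the process becomes that of $N+\mathcal C$, where $\mathcal C$ is an independent cluster rooted at $(s,j)$ (compare \cite{hillairet}). The representation therefore holds with
\[
H^j_s=\E[P_{s,j}\mid\mathcal F_{s-}],\qquad P_{s,j}=\E[P(N+\mathcal C)-P(N)\mid N].
\]
Every term of the difference uses at least one event of $\mathcal C$, and the size of $\mathcal C$ has all moments. So $P_{s,j}$ is a polynomial of degree at most $k-1$.

It remains to see that conditioning does not raise the degree. By linearity we may assume that the coefficients are nonnegative. Given $\mathcal F_{s-}$, the process is a superposition of independent families. Each past event has one, made of the event itself, its children born after $s$ and their descendants, and the law of this family depends only on that event. One more family contains the clusters rooted after $s$. An $n$-tuple of events meets at most $n$ families. The conditional expectation of a sum over $n$-tuples is thus a sum of nonnegative deterministic functions over tuples of at most $n$ past events. It lies in $L^4$ by Jensen's inequality, so truncating these functions gives polynomials that converge to it in $L^4$.
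\end{proof}

\paragraph{Proof of Proposition~\ref{prop:info}: lower bound.}
Take a regular estimator of order $m$ and a direction $v$. Let $H^j$ be the integrands of $P_T$ in Lemma~\ref{lem:rep}. Stationarity, the definition of $\cI_m$ and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:cr}
\E[P_T\Delta_T]^2=\frac1T\Big(\int_0^T\E[H^i_sU_s]\,\dd s\Big)^2
\le\cI_m(U_0)\int_0^T\E[Y^i_s(H^i_s)^2]\,\dd s\le\frac{\cI_m(U_0)}{\Lambda^i}\,\var P_T .
\end{equation}
Along a subsequence, $(P_T,\Delta_T)$ converges in law to some $(P,\Delta)$ with $\Delta$ Gaussian. By uniform integrability, $\var P_T\to\var P$ and $\E[P_T\Delta_T]\to\E[P\Delta]$. Apply Le Cam's third lemma \cite[Theorem 6.6]{vdv} and \eqref{eq:lan} in the direction $xv$, for real $x$. Regularity says that tilting by $e^{x\Delta-x^2\var\Delta/2}$ shifts the law of $P$ by $xc^\top v$, so
\[
\E[Pe^{x\Delta-x^2\var\Delta/2}]=\E P+xc^\top v .
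\]
Differentiating at $x=0$ yields $\E[P\Delta]=c^\top v$. By \eqref{eq:cr}, $\var P\ge\Lambda^i(c^\top v)^2/\cI_m(U_0)$.

\paragraph{Proof of Proposition~\ref{prop:info}: upper bound.}
Let $\mathsf I$ be the matrix of the quadratic form $v\mapsto\cI_m(v^\top X_0)$. It is positive definite, since the coordinates of $X_0$ are linearly independent and $H=v^\top X_0$ is allowed in \eqref{eq:Vm}. Choose a vector $H$ of $d+1$ polynomials in $\cP_{m-1}$ that is close, in $L^2(Y\dd\prob)$, to the projection of $X_0/Y$. Then $\mathsf D=\E[HX_0^\top]$ and $\mathsf G=\E[YHH^\top]$ are both close to $\mathsf I$. Let $H_t$ be the time shift of $H$, and solve $\int_0^TH_t(\dd N^i_t-X_t^\top\hat\theta^i\dd t)=0$. By the ergodic theorem,
\begin{equation}\label{eq:lin}
\sqrt T(\hat\theta^i-\theta^i)=\mathsf D^{-1}T^{-1/2}\int_0^TH_t\,\dd M^i_t+o_P(1).
\end{equation}
The leading term is an $L^2$ limit of polynomials of degree at most $m$, as one sees by truncating $g$. It is asymptotically normal, and its covariance $\Lambda^i\mathsf D^{-1}\mathsf G\mathsf D^{-\top}$ does not depend on $T$, so its squares are uniformly integrable. It is jointly asymptotically normal with $\Delta_T$, with covariance $v$, so the third lemma gives regularity. Finally, its covariance can be made arbitrarily close to $\Lambda^i\mathsf I^{-1}$, and $c^\top\mathsf I^{-1}c=\sup_v(c^\top v)^2/v^\top\mathsf Iv$. \qed

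\section{Cluster expansion}\label{app:cluster}

The next lemma says that a polynomial cannot concentrate on the periods of low intensity.

\begin{lemma}\label{lem:coer}
For every node $i$ and every $H\in\cP_k$,
\begin{equation}\label{eq:coer}
\E H^2\le(1+r_i\sqrt k)^{2k}\,\E[YH^2],\qquad
(\E H)^2\le\Big(\sum_{n=0}^kn!\,r_i^{2n}\Big)\E[YH^2].
\end{equation}
\end{lemma}

\begin{proof}
It suffices to treat a polynomial $H$. Let $\Pi$ be the Poisson process of clusters and $\nu$ its intensity measure. Then $Y=y_0+\int f\,\dd\Pi$, where $y_0=\mu^i/\Lambda^i$ and $f(x)\ge0$ is the contribution of the cluster $x$. The first two moments of $Y$ give
\[
y_0+\int f\,\dd\nu=1,\qquad\int f^2\,\dd\nu=r_i^2 .
\]
Write $D_xG=G(\Pi+\delta_x)-G(\Pi)$. We use the Fock space isometry \cite[Chapter 18]{lpbook}: for $G\in L^2$,
\begin{equation}\label{eq:fock}
\E G^2=\sum_{n\ge0}\frac1{n!}\,\|\E D^nG\|^2_{L^2(\nu^{\otimes n})}.
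\end{equation}
Let $\mathcal H_k$ be the space of those $G$ for which the terms $n>k$ vanish. It contains $H$, because $D^{k+1}H=0$. Applying \eqref{eq:fock} to $D_xG$ gives $\int\E(D_xG)^2\nu(\dd x)\le k\,\E G^2$ on $\mathcal H_k$. The operator
\[
RG=\int f(x)D_xG\,\nu(\dd x)
\]
therefore has norm at most $r_i\sqrt k$ on $\mathcal H_k$. It maps $\mathcal H_n$ into $\mathcal H_{n-1}$, so $R^{k+1}=0$ on $\mathcal H_k$.

Put $G=H+RH$. The Mecke formula \cite[Chapter 4]{lpbook}, followed by Jensen's inequality for the weights $y_0$ and $f\,\dd\nu$, gives
\[
\E[YH^2]=y_0\,\E H^2+\int f(x)\,\E(H+D_xH)^2\,\nu(\dd x)\ \ge\ \E G^2 .
\]
Since $H=\sum_{n=0}^k(-R)^nG$, the first inequality follows. Moreover $|\E R^nG|\le r_i^n\|\E D^nG\|_{L^2(\nu^{\otimes n})}$. Summing over $n$ and using Cauchy--Schwarz with \eqref{eq:fock} gives the second.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:univ}.}
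The lemma gives $\cI_m(1)\le\sum_{n=0}^{m-1}n!\,r_i^{2n}$. In $L^2(Y\dd\prob)$ the function $(1-Y)/Y$ is orthogonal to the constant $1$, which belongs to $\cP_{m-1}$ and has norm one. Hence $\cI_m(1-Y)=\cI_m(1)-1$. Now take $v^\top X_0=1-Y$ in \eqref{eq:Vm}. The first coordinate of this $v$ is $1-\mu^i/\Lambda^i$. \qed

\section{Dense networks near criticality}\label{app:crit}

In this appendix we assume (NCH). Limits are taken along the sequence of models, and all estimates are uniform in the nodes. Constants may depend on $K$, $g$, $r$ and on the fixed polynomials and exponents involved. We often use that a sequence which is bounded in every $L^q$, $q<\infty$, and tends to zero in $L^2$ tends to zero in every such $L^q$.

For deterministic functions $b=(b_1,\dots,b_d)$ on $(0,\infty)$, put $\|b\|_\Lambda^2=\sum_j\Lambda^j\|b_j\|_2^2$. The Burkholder--Rosenthal inequality \cite{llp} states that a martingale $S$ that starts from zero and has jumps bounded by $\delta$ satisfies $\|S\|_q\le C_q(\|\langle S\rangle\|_{q/2}^{1/2}+\delta)$ for $q\ge2$. With Minkowski's inequality this gives
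\begin{equation}\label{eq:bdg}
\Big\|\sum_j\int_{-\infty}^0b_j(-s)\,\dd M^j_s\Big\|_q\le C_q\Big(\|b\|_\Lambda\max_j\|Y^j_0\|_{q/2}^{1/2}+\max_j\|b_j\|_\infty\Big).
\end{equation}

\paragraph{1. The resolvent.}
Let $u$ and $p$ be the right and left Perron vectors of $A$, with $\sum_ju_j=d$ and $p^\top u=1$. The eigenvalue equations give $u_j\asymp1$ and $p_j\asymp1/d$. The stochastic matrix $[\alpha^{lj}u_j/(\alpha u_l)]$ has entries of order $1/d$ and invariant law $(p_ju_j)_j$. By Doeblin's argument, the rows of its powers converge geometrically in $\ell^1$, at a uniform rate. One more multiplication by the matrix turns this into an entrywise bound. Hence, for a fixed $\rho<1$ and all $n\ge1$,
\[
(A^n)^{lj}\asymp\alpha^n/d,\qquad (A^n)^{lj}=\alpha^n\big(u_lp_j+O(\rho^n/d)\big).
\]
Put $\Lambda_*=\sum_jp_j\mu^j/\eps$ and $\chi=\sum_{n\ge1}\rho^ng^{*n}\in L^1\cap L^\infty$. Summing over $n$, we obtain
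\begin{equation}\label{eq:res}
\Lambda^l=u_l\Lambda_*(1+O(\eps)),\qquad \Psi^{lj}\asymp\psi/d,\qquad\Psi^{lj}=u_lp_j\psi+O(\chi/d).
\end{equation}

Let $\gamma=\eps/\tau$. We claim that
\begin{equation}\label{eq:psi}
\|\psi-\tau^{-1}e^{-\gamma t}\|_2^2=o(1/\eps).
\end{equation}
The two functions have Fourier transforms $\alpha\hat g/(1-\alpha\hat g)$ and $1/(\eps+\mathrm i\omega\tau)$. Since $\hat g(\omega)=1-\mathrm i\omega\tau+o(\omega)$, their ratio is arbitrarily close to $1$ on $|\omega|\le\delta$ once $\delta$ and $\eps$ are small. On $|\omega|>\delta$ both stay bounded in $L^2$, because $\hat g\in L^2$ and $\sup_{|\omega|>\delta}|\hat g|<1$. As $\|\tau^{-1}e^{-\gamma t}\|_2^2=1/(2\eps\tau)$, Plancherel's identity proves \eqref{eq:psi}.

By \eqref{eq:mart}, $r_i^2=\sum_j\Lambda^j\|\Psi^{ij}\|_2^2/(\Lambda^i)^2\asymp1/(\eps d\Lambda_*)$. Therefore
\begin{equation}\label{eq:scale}
d\Lambda_*\asymp1/\eps .
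\end{equation}

\paragraph{2. The slow mode.}
Set $w_j=p_j/(\tau\Lambda_*)$, which is of order $\eps$, and define the stationary predictable process
\[
Z_t=1+\sum_jw_j\int_{-\infty}^te^{-\gamma(t-s)}\,\dd M^j_s .
\]
By \eqref{eq:mart} and \eqref{eq:res}--\eqref{eq:scale},
\[
\|Y^l_0-Z_0\|_2^2=\sum_j\Lambda^j\big\|\Psi^{lj}/\Lambda^l-w_je^{-\gamma t}\big\|_2^2=\frac{o(1/\eps)}{d\Lambda_*}\to0 .
\]
Since $\psi\le\|g\|_\infty/\eps$, the functions $\Psi^{lj}/\Lambda^l$ are uniformly bounded. Applying \eqref{eq:bdg} with $q=2,4,8,\dots$ in turn shows that the $Y^l_0$, and then $Z_0$, are bounded in every $L^q$. Consequently
\begin{equation}\label{eq:slow}
\max_l\|Y^l_0-Z_0\|_q\to0,\qquad \var Z_0=\frac1{2\gamma}\sum_j\Lambda^jw_j^2\to r^2 .
\end{equation}
In particular all the $r_l$ are bounded. The covariance function of $Z$ is $e^{-\gamma|t|}\var Z_0$. With $t_0=\gamma^{-1/2}$, which tends to infinity, it follows that
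\begin{equation}\label{eq:frozen}
\sup_{|t|\le t_0}\|Z_t-Z_0\|_q\to0 .
\end{equation}

\paragraph{3. Orthogonality to the past.}
Let $\kappa=r^{-2}$, and let $\Gamma[\cdot]$ denote expectation under the Gamma law of mean $1$ and variance $r^2$. With $(x)_j=x(x+1)\cdots(x+j-1)$, define the Laguerre polynomials
\[
\ell_n(z)=\sum_{j=0}^n\binom nj\frac{(-\kappa z)^j}{(\kappa)_j},\qquad
\varphi_n(z)=\sum_{j=0}^n\binom nj\frac{(-\kappa z)^j}{(\kappa+1)_j}.
\]
The $\ell_n$ are orthogonal under $\Gamma$. Comparing coefficients gives
\begin{equation}\label{eq:lag}
r^2z\ell_n''+(1-z)\ell_n'=-n\ell_n,\qquad \ell_{n+1}'=-(n+1)\varphi_n,\qquad z\varphi_n=\ell_n-\ell_{n+1}.
\end{equation}
Since $\Gamma[(\kappa z)^j]=(\kappa)_j$, we also have
\begin{equation}\label{eq:L}
\Gamma[\varphi_n]=\sum_j\binom nj\frac{(-1)^j\kappa}{\kappa+j}=\kappa\int_0^1x^{\kappa-1}(1-x)^n\dd x=\frac{n!}{(\kappa+1)_n}=L_n .
\end{equation}

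Call a sequence of random variables $F$ \emph{$k$-negligible} if
\[
\sup\{|\E[FH]|:H\in\cP_k,\ \|H\|_2\le1\}\to0 .
\]
For a fixed polynomial $\phi$ in one variable, write
\[
S_b(\phi)=\sum_j\int_{-\infty}^0b_j(-s)\,\phi(Z_s)\,\dd M^j_s .
\]

\begin{lemma}\label{lem:transfer}
If $\|b\|_\Lambda$ is bounded and $Z_0\phi(Z_0)$ is $(k-1)$-negligible, then $S_b(\phi)$ is $k$-negligible.
\end{lemma}

\begin{proof}
Let $H\in\cP_k$ be a polynomial, with integrands $H^j_s\in\cP_{k-1}(s)$ from Lemma~\ref{lem:rep}. Then
\[
\E[S_b(\phi)H]=\sum_j\Lambda^j\int_{-\infty}^0b_j(-s)\,\E[Y^j_s\phi(Z_s)H^j_s]\,\dd s .
\]
By \eqref{eq:slow}, stationarity and the hypothesis, the inner expectation is at most $o(1)\|H^j_s\|_2$ in absolute value, uniformly in $j$, $s$ and $H$. The first inequality of \eqref{eq:coer}, applied at node $j$, and Lemma~\ref{lem:rep} give $\sum_j\Lambda^j\int\|H^j_s\|_2^2\,\dd s\le C\,\var H$. The claim follows by Cauchy--Schwarz.
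\end{proof}

\begin{lemma}\label{lem:orth}
If $n>k$, then $\ell_n(Z_0)$ and $\ell_n(Y)$ are $k$-negligible.
\end{lemma}

\begin{proof}
Let $n\ge1$ and $\nabla_j\ell_n(z)=\ell_n(z+w_j)-\ell_n(z)$. Since $\dd Z=\gamma(1-Z)\dd t+\sum_jw_j\dd M^j$, It\^o's formula gives
\[
\dd\ell_n(Z)=\sum_j\nabla_j\ell_n(Z)\,\dd M^j+\Big[\gamma(1-Z)\ell_n'(Z)+\sum_j\Lambda^jY^j\big(\nabla_j\ell_n-w_j\ell_n'\big)(Z)\Big]\dd t .
\]
Expand to second order in $w_j$. By \eqref{eq:slow} and $\max_jw_j\to0$, the last sum equals $\gamma r^2Z\ell_n''(Z)$ up to an error $o(\gamma)$ in $L^2$. By \eqref{eq:lag}, the bracket is then $-n\gamma\ell_n(Z)$ up to such an error. Multiply by $e^{n\gamma t}$, integrate over $(-\infty,0)$, and replace $\nabla_j\ell_n$ with $w_j\ell_n'$ in the martingale term by means of the isometry. We obtain
\[
\ell_n(Z_0)=S_b(\ell_n')+o(1)\quad\text{in }L^2,\qquad b_j(t)=w_je^{-n\gamma t},\qquad\|b\|_\Lambda^2\to r^2/n .
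\]
We now argue by induction on $k$, the case $k=-1$ being trivial. Let $n>k\ge0$. By \eqref{eq:lag}, $z\ell_n'=n(\ell_n-\ell_{n-1})$, and both indices exceed $k-1$. So $Z_0\ell_n'(Z_0)$ is $(k-1)$-negligible, and Lemma~\ref{lem:transfer} applies. By \eqref{eq:slow} we may replace $Z_0$ with $Y$.
\end{proof}

Taking $k=0$ shows that $\E\phi(Y)\to\Gamma[\phi]$ for every polynomial $\phi$. The Gamma law is determined by its moments, so $Y$ converges to it in law.

\paragraph{4. The contrasts.}
Let $\cW$ be the space of the variables $W=\sum_{j=1}^da_jX^j_0$ with $\sum_ja_j\Lambda^j=0$.

\begin{lemma}\label{lem:fast}
On $\cW$ we have $\|W\|_2^2\asymp\Lambda_*|a|^2$. For any sequence $W\in\cW$ with $\|W\|_2\le1$ and any polynomial $\phi$,
\begin{equation}\label{eq:fast}
\E[\phi(Y)W]\to0,\qquad \E[\phi(Y)W^2]=\Gamma[z\phi]\,\|W\|_2^2+o(1).
\end{equation}
Moreover $\varphi_k(Y)W$ is $k$-negligible for every $k\ge0$.
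\end{lemma}

\begin{proof}
By \eqref{eq:mart}, $W=S_b(1)$ with $b^\top=a^\top\sum_{n\ge0}A^ng^{*(n+1)}$. By \eqref{eq:res},
\[
b_j=a_jg+(a^\top u)\,p_j\,g*\psi+O\big(|a|d^{-1/2}\,g*\chi\big),\qquad |a^\top u|\le C\eps\sqrt d\,|a| ,
\]
where the second bound uses $\sum_ja_j\Lambda^j=0$. The middle term is bounded by $C|a|$, and the sum over $j$ of its squared $L^2$ norms is $O(\eps|a|^2)$. The functions $g$ and $g*\chi$ are fixed elements of $L^2\cap L^\infty$. Hence
\[
\max_j\|b_j\|_\infty\le C|a|,\qquad\sum_j\|b_j\|_2^2\le C|a|^2,\qquad\sum_j\int_{t_0}^\infty b_j^2=o(|a|^2).
\]
Conversely, $b^\top-g*b^\top A=a^\top g$, and $A$ has operator norm at most $K$. So $\sum_j\|b_j\|_2^2\ge\|g\|_2^2|a|^2/(1+K)^2$. This proves the first assertion.

Now let $\|W\|_2\le1$. Since $\Lambda_*$ is bounded below, $|a|$ is bounded. Put $b'=b\mathbf 1_{(0,t_0)}$ and $W'=S_{b'}(1)$. By \eqref{eq:bdg}, $W$ and $W'$ are bounded in every $L^q$, and $\|b-b'\|_\Lambda\to0$. In the list
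\[
\phi(Y)W,\qquad\phi(Z_{-t_0})W',\qquad S_{b'}(\phi),\qquad S_b(\phi),
\]
consecutive terms differ by $o(1)$ in $L^2$. For the first pair, use H\"older's inequality with \eqref{eq:slow} and \eqref{eq:frozen}. For the second, move $\phi(Z_{-t_0})$ inside the stochastic integral and use the isometry with \eqref{eq:frozen}. For the third, use the isometry alone.

Thus $\phi(Y)W=S_b(\phi)+o(1)$ in $L^2$. Eq.~\eqref{eq:fast} follows from $\E S_b(\phi)=0$ and
\[
\E[S_b(\phi)S_b(1)]=\sum_j\Lambda^j\|b_j\|_2^2\,\E[Y^j_0\phi(Z_0)] .
\]
Finally, $Z_0\varphi_k(Z_0)=\ell_k(Z_0)-\ell_{k+1}(Z_0)$ is $(k-1)$-negligible by Lemma~\ref{lem:orth}. Lemma~\ref{lem:transfer} gives the last assertion.
\end{proof}

\paragraph{5. The information of order $m$.}
Every $U=v^\top X_0$ can be written uniquely as
\begin{equation}\label{eq:dec}
U=xY+y(1-Y)+W,\qquad W\in\cW .
\end{equation}
Indeed $x=\E U$, and $y$ and $a$ are then determined by
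\begin{equation}\label{eq:coord}
v_0=x\frac{\mu^i}{\Lambda^i}+y\Big(1-\frac{\mu^i}{\Lambda^i}\Big),\qquad v_j=(x-y)\frac{\alpha^{ij}}{\Lambda^i}+a_j .
\end{equation}
Let $s_m=\sum_{n=1}^{m-1}L_n$. We claim that, uniformly in $U$,
\begin{equation}\label{eq:form}
\cI_m(U)=(1+o(1))\big(x^2+s_my^2+(1-L_{m-1})\|W\|_2^2\big).
\end{equation}
It suffices to prove this along an arbitrary sequence with $x^2+y^2+\|W\|_2^2=1$. Since $\ell_m(0)=\varphi_{m-1}(0)=1$, the functions
\[
q_0=(1-\ell_m)/z=\sum_{n=0}^{m-1}\varphi_n,\qquad q_1=(1-\varphi_{m-1})/z
\]
are polynomials, of degrees $m-1$ and $m-2$. Hence
\[
H^*=x-y+y\,q_0(Y)+q_1(Y)W
\]
belongs to $\cP_{m-1}$, and
\[
U-YH^*=y\,\ell_m(Y)+\varphi_{m-1}(Y)W .
\]
This residual is $(m-1)$-negligible by Lemmas~\ref{lem:orth} and~\ref{lem:fast}. With \eqref{eq:coer}, we get
\[
\E[UH]=\E[YH^*H]+o(1)\,\E[YH^2]^{1/2}\qquad\text{uniformly in }H\in\cP_{m-1}.
\]
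It follows that $\cI_m(U)=\E[Y(H^*)^2]+o(1)$, and that $H=H^*$ attains the supremum in \eqref{eq:Vm} up to $o(1)$. By \eqref{eq:fast},
\[
\E[Y(H^*)^2]=(x-y)^2+2(x-y)y\,\Gamma[zq_0]+y^2\,\Gamma[zq_0^2]+\Gamma[z^2q_1^2]\,\|W\|_2^2+o(1).
\]
The orthogonality of the $\ell_n$, together with \eqref{eq:lag} and \eqref{eq:L}, gives
\begin{gather*}
\Gamma[zq_0]=1,\qquad\Gamma[zq_0^2]=\Gamma[q_0(1-\ell_m)]=\Gamma[q_0]=1+s_m,\\
\Gamma[z^2q_1^2]=\Gamma[zq_1]-\Gamma[q_1(\ell_{m-1}-\ell_m)]=1-L_{m-1}.
\end{gather*}
This proves \eqref{eq:form}.

\paragraph{6. Proof of Theorem~\ref{thm:main}(i).}
Let $\sigma_j^2=\sup\{a_j^2:W\in\cW,\ \|W\|_2\le1\}$. Since $d\ge2$, Lemma~\ref{lem:fast} gives $\sigma_j^2\asymp1/\Lambda_*$. By \eqref{eq:scale}, $(\alpha^{ij}/\Lambda^i)^2\asymp(d\Lambda_*)^{-2}=o(\sigma_j^2)$. Also $\mu^i/\Lambda^i\asymp\eps\to0$. Inserting \eqref{eq:coord} and \eqref{eq:form} in \eqref{eq:Vm}, we obtain
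\begin{equation}\label{eq:Vlim}
V_m(\mu^i)\sim\frac{\Lambda^i}{s_m},\qquad V_m(\alpha^{ij})\sim\frac{\Lambda^i\sigma_j^2}{1-L_{m-1}} .
\end{equation}
For every fixed $n\ge2$ we have $V_\infty\le V_n$, so
\[
\limsup e_m(\alpha^{ij})\le\frac{1-L_{m-1}}{1-L_{n-1}},\qquad\limsup e_m(\mu^i)\le\frac{s_m}{s_n}.
\]
Now let $n\to\infty$. By \eqref{eq:L}, $L_n\asymp n^{-\kappa}\to0$, which proves \eqref{eq:ea}. Summing the identity $(\kappa-1)L_n=nL_{n-1}-(n+1)L_n$ gives
\begin{equation}\label{eq:tel}
(\kappa-1)s_m=1-mL_{m-1}.
\end{equation}
If $\kappa>1$, then $s_n\to1/(\kappa-1)$ and $s_m/s_n\to1-mL_{m-1}>0$. If $\kappa\le1$, then $s_n\to\infty$ and $1-mL_{m-1}\le0$. This proves \eqref{eq:emu} and the statement about the threshold. \qed

\paragraph{7. Proof of Proposition~\ref{prop:attain}.}
The vector $H=BQ(X_0)$ is the projection of $X_0/Y$ on the span of $Q(X_0)$ in $L^2(Y\dd\prob)$. Since $\hat B\to B$ in probability, the estimator \eqref{eq:est} satisfies \eqref{eq:lin} with this $H$ and with $\mathsf D=\mathsf G$. It is therefore regular of order $m$, and its variance is given by \eqref{eq:Vm} with $\cP_{m-1}$ replaced by that span. The span contains $H^*$, so \eqref{eq:form} and \eqref{eq:Vlim} hold for it too. \qed

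\section{The homogeneous case}\label{app:hom}

In the homogeneous model, write $\Lambda=\Lambda^i=\mu/\eps$. The event times $(t_n)$ of all the nodes together form a one-dimensional Hawkes process with baseline $\bar\mu=d\mu$, kernel $\alpha g$ and intensity $\bar\lambda=d\lambda^i$. Given these times, the node labels are independent and uniform. By \eqref{eq:mart},
\begin{equation}\label{eq:rhom}
r_i^2=\eps\|\psi\|_2^2/\bar\mu .
\end{equation}
The variable $Y$ is a function of the times, and every $W\in\cW$ has conditional mean zero given the times. The decomposition \eqref{eq:dec}--\eqref{eq:coord} does not require (NCH), and it gives
\[
\cI_\infty(U)=x^2+y^2(\E[1/Y]-1)+\E[W^2/Y].
\]
By \eqref{eq:Vinf},
\begin{equation}\label{eq:Vhom}
V_\infty(\mu^i)=\Lambda\Big(\eps^2+\frac{\alpha^2}{\E[1/Y]-1}\Big).
\end{equation}
For $d=1$ an equivalent formula appears in \cite{herrera}. We now prove Theorem~\ref{thm:main}(ii).

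\paragraph{1. The couplings.}
Let $\tilde g=g^2/\|g\|_2^2$ and $\tilde Y=(d\Lambda)^{-1}\sum_n\tilde g(-t_n)$. Given the times, the second moment of $W$ is $\|W\|_2^2\,\tilde Y$. Hence $\E[W^2/Y]=\|W\|_2^2\,\E[\tilde Y/Y]$. We have
\[
\tilde Y=\int_{-\infty}^0\tilde g(-s)Y^i_s\,\dd s+\frac1{d\Lambda}\sum_j\int_{-\infty}^0\tilde g(-s)\,\dd M^j_s .
\]
The second term has variance $\|\tilde g\|_2^2/(d\Lambda)\to0$. The first is $Y+o(1)$ in $L^2$, by \eqref{eq:slow} and \eqref{eq:frozen}. The limit law of $Y$ has no atom at zero, so $\tilde Y/Y\to1$ in probability. This ratio is bounded by $\|g\|_\infty/(\alpha\|g\|_2^2)$, so $\E[\tilde Y/Y]\to1$. Taking $U=W$ in \eqref{eq:Vinf} gives $V_\infty(\alpha^{ij})\ge(1+o(1))\Lambda\sigma_j^2$. With \eqref{eq:Vlim}, we get $\liminf e_m(\alpha^{ij})\ge1-L_{m-1}$.

\paragraph{2. The exogenous intensity.}
For $r\ge1$, part (i) already gives the limit zero. Let $r<1$ and $g(t)=\beta e^{-\beta t}$. Then $\psi(t)=\alpha\beta e^{-\eps\beta t}$, and \eqref{eq:rhom} reads $r_i^2=\alpha^2\beta/(2\bar\mu)$. The process $\bar\lambda$ relaxes to $\bar\mu$ at rate $\beta$ and jumps by $\alpha\beta$ at rate $\bar\lambda$. The stationary process $\log\bar\lambda$ has mean drift zero. Using $\log(1+x)\ge x-x^2/2$ and $\bar\mu/\bar\lambda_0=\eps/Y$, we find
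\[
0=\E\Big[-\beta+\frac{\beta\bar\mu}{\bar\lambda_0}+\bar\lambda_0\log\Big(1+\frac{\alpha\beta}{\bar\lambda_0}\Big)\Big]\ \ge\ \beta\eps\big((1-r_i^2)\,\E[1/Y]-1\big).
\]
Thus $\limsup(\E[1/Y]-1)\le1/(\kappa-1)$. By \eqref{eq:Vhom}, \eqref{eq:Vlim} and \eqref{eq:tel},
\[
\liminf e_m(\mu^i)\ge(\kappa-1)s_m=1-mL_{m-1}.
\]
This completes the proof. \qed

\section{Power-law kernels}\label{app:heavy}

We prove Theorem~\ref{thm:heavy} with the notations of Appendix~\ref{app:hom}. Constants now depend only on $g$.

\paragraph{1. The fluctuation ratio.}
The tail assumption gives $1-\Re\hat g(\omega)=\int(1-\cos\omega t)g(t)\,\dd t\ge c\min(|\omega|^\eta,1)$. Hence $|1-\alpha\hat g|\ge\eps+\frac c2\min(|\omega|^\eta,1)$. Since $2\eta>1$, Plancherel's identity gives $\|\psi\|_2^2\le C\eps^{1/\eta-2}$, which is the scaling found in \cite[Appendix A]{bgmm}. By \eqref{eq:rhom},
\begin{equation}\label{eq:mubar}
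\bar\mu\,\eps^{1-1/\eta}\le C/r^2 .
\end{equation}

\paragraph{2. The quiet periods.}
Let $\sigma=1/\bar\mu$. For a cluster $\mathcal C$ rooted at time $0$, set
\[
\xi(t)=1-\E\exp\Big(-\sigma\alpha\sum_{s\in\mathcal C}g(t-s)\Big).
\]
Then $0\le\xi\le\sigma\psi$, so $\xi$ is integrable. The Laplace functional of the Poisson process of clusters gives
\begin{equation}\label{eq:laplace}
\E[\mu/\lambda^i_0]\ \ge\ \E e^{-\sigma\bar\lambda_0}=\exp\Big(-1-\bar\mu\int_0^\infty\xi\Big).
\end{equation}
Decomposing a cluster at its first generation, we obtain
\[
\xi+\tfrac12\xi^2\le-\log(1-\xi)=\alpha(\sigma g+g*\xi).
\]
For $R>0$ put $\tau(R)=\int(t\wedge R)g(t)\,\dd t\le CR^{1-\eta}$ and $F(R)=\sigma+\int_0^R\xi$. Multiply the last display by $t\wedge R$ and integrate. In the convolution, use $(t+s)\wedge R\le t\wedge R+(s\wedge R)\mathbf 1_{t<R}$, where $t$ is the argument of $\xi$. The result is
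\begin{equation}\label{eq:energy}
\int_0^\infty(t\wedge R)\big(\eps\xi+\tfrac12\xi^2\big)\dd t\le\tau(R)F(R).
\end{equation}
The quadratic term and Cauchy--Schwarz give $F(2R)-F(R)\le\sqrt{2\tau(R)F(R)}$, and so
\[
\sqrt{F(2R)}\le\sqrt{F(R)}+\sqrt{\tau(R)/2}.
\]
Summing over the scales $R/2,R/4,\dots$ gives $F(R)\le2\sigma+CR^{1-\eta}$. Now take $R=\eps^{-1/\eta}$. The linear term in \eqref{eq:energy} gives $\int_R^\infty\xi\le\tau(R)F(R)/(\eps R)\le CF(R)$. Therefore
\[
\bar\mu\int_0^\infty\xi\le C\big(1+\bar\mu\,\eps^{1-1/\eta}\big).
\]
With \eqref{eq:mubar} and \eqref{eq:laplace}, this proves \eqref{eq:floor}. In the scaling of \cite{jr2,herrera} the product $\bar\mu\eps^{1-1/\eta}$ is constant, so there $\E[1/Y]$ has the order of its trivial upper bound $1/\eps$.

\paragraph{3. The efficiency.}
Let $\delta=\E[\mu/\lambda^i_0]\le1$, so that $\E[1/Y]=\delta/\eps$. If $\delta<2\eps$, then $e_m\le1\le2\eps/\delta$. If $\delta\ge2\eps$, then \eqref{eq:Vhom} gives $V_\infty(\mu^i)\le3\Lambda\eps/\delta$, while Theorem~\ref{thm:univ} gives $V_m(\mu^i)\ge\Lambda/(4\sum_{n=1}^{m-1}n!\,r^{2n})$. In both cases
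\[
e_m(\mu^i)\le\frac{12\,\eps}{\delta}\sum_{n=0}^{m-1}n!\,r^{2n}.
\]
After enlarging $C$, this proves \eqref{eq:heavy}.

\paragraph{4. The example.}
Take $\mu=\eps$, so that $\Lambda=1$ and $r^2=\|\psi\|_2^2/d$. The norm $\|\psi\|_2$ is continuous and increasing in $\alpha$. It tends to infinity as $\alpha\to1$ by Fatou's lemma, because $|1-\hat g(\omega)|\le|\omega|\,\tau(2/|\omega|)\le C|\omega|^\eta$ and $2\eta>1$. For large $d$ we can thus choose $\alpha\ge1/2$ with $r^2=(\log d)^{-1/2}$. Step 1 gives $\eps\le C(dr^2)^{-\eta/(2\eta-1)}$. In \eqref{eq:heavy} the exponential factor is $d^{o(1)}$. For $m\le r^{-2}$, each term of the sum is at most one. This proves \eqref{eq:example}. \qed

\begin{thebibliography}{99}\small
\bibitem{hawkes} A.~G. Hawkes. Spectra of some self-exciting and mutually exciting point processes. \emph{Biometrika} 58, 1971.
\bibitem{hardiman} S.~Hardiman, N.~Bercot and J.-P. Bouchaud. Critical reflexivity in financial markets: a Hawkes process analysis. \emph{Eur. Phys. J. B} 86, 2013.
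\bibitem{ogata} Y.~Ogata. The asymptotic behaviour of maximum likelihood estimators for stationary point processes. \emph{Ann. Inst. Statist. Math.} 30, 1978.
\bibitem{rbs} P.~Reynaud-Bouret and S.~Schbath. Adaptive estimation for Hawkes processes; application to genome analysis. \emph{Ann. Statist.} 38, 2010.
\bibitem{wh} E.~Bacry and J.-F. Muzy. First- and second-order statistics characterization of Hawkes processes and non-parametric estimation. \emph{IEEE Trans. Inform. Theory} 62, 2016.
\bibitem{cheysson} F.~Cheysson and G.~Lang. Spectral estimation of Hawkes processes from count data. \emph{Ann. Statist.} 50, 2022.
\bibitem{achab} M.~Achab, E.~Bacry, S.~Ga\"iffas, I.~Mastromatteo and J.-F. Muzy. Uncovering causality from multivariate Hawkes integrated cumulants. arXiv:1607.06333, 2016.
\bibitem{bgmm} E.~Bacry, S.~Ga\"iffas, I.~Mastromatteo and J.-F. Muzy. Mean-field inference of Hawkes point processes. arXiv:1511.01512, 2015.
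\bibitem{godambe} V.~P. Godambe and C.~C. Heyde. Quasi-likelihood and optimal estimation. \emph{Int. Statist. Rev.} 55, 1987.
\bibitem{jarrett} R.~G. Jarrett. Bounds and expansions for Fisher information when the moments are known. \emph{Biometrika} 71, 1984.
\bibitem{davis} L.~Davis and C.~Kresin. Optimal estimating equations for compact-memory Hawkes processes. arXiv:2606.22730, 2026.
\bibitem{jr1} T.~Jaisson and M.~Rosenbaum. Limit theorems for nearly unstable Hawkes processes. \emph{Ann. Appl. Probab.} 25, 2015.
\bibitem{jr2} T.~Jaisson and M.~Rosenbaum. Rough fractional diffusions as scaling limits of nearly unstable heavy tailed Hawkes processes. \emph{Ann. Appl. Probab.} 26, 2016.
\bibitem{overbeck} L.~Overbeck and T.~Ryd\'en. Estimation in the Cox--Ingersoll--Ross model. \emph{Econometric Theory} 13, 1997.
\bibitem{kessler} M.~Kessler and M.~S{\o}rensen. Estimating equations based on eigenfunctions for a discretely observed diffusion process. \emph{Bernoulli} 5, 1999.
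\bibitem{herrera} M.~Herrera-Mar\'in. Learning the exogenous rate but not the distance to criticality in nearly unstable heavy-tailed Hawkes processes. arXiv:2609.38268, 2026.
\bibitem{ho} A.~G. Hawkes and D.~Oakes. A cluster process representation of a self-exciting process. \emph{J. Appl. Probab.} 11, 1974.
\bibitem{bdm} E.~Bacry, K.~Dayri and J.-F. Muzy. Non-parametric kernel estimation for symmetric Hawkes processes. Application to high frequency financial data. \emph{Eur. Phys. J. B} 85, 2012.
\bibitem{vdv} A.~W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
\bibitem{jovanovic} S.~Jovanovi\'c, J.~Hertz and S.~Rotter. Cumulants of Hawkes point processes. \emph{Phys. Rev. E} 91, 2015.
\bibitem{bm} P.~Br\'emaud and L.~Massouli\'e. Stability of nonlinear Hawkes processes. \emph{Ann. Probab.} 24, 1996.
\bibitem{lp11} G.~Last and M.~Penrose. Martingale representation for Poisson processes with applications to minimal variance hedging. \emph{Stochastic Process. Appl.} 121, 2011.
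\bibitem{hillairet} C.~Hillairet, L.~Huang, M.~Khabou and A.~R\'eveillac. The Malliavin--Stein method for Hawkes functionals. \emph{ALEA} 19, 2022.
\bibitem{lpbook} G.~Last and M.~Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.
\bibitem{llp} E.~Lenglart, D.~L\'epingle and M.~Pratelli. Pr\'esentation unifi\'ee de certaines in\'egalit\'es de la th\'eorie des martingales. \emph{S\'eminaire de Probabilit\'es XIV}, 1980.
\end{thebibliography}

\end{document}
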